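\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\xin}{x_{\mathrm{in}}}
\renewcommand{\algorithmicrequire}{\textbf{Inputs:}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}

\title{From Policy Evaluation to Policy Optimization:\\
Solving Coherently Oriented Bellman Equations\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
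Q-learning with linear function approximation seeks a solution of the projected
Bellman optimality equation. On a fixed dataset this equation is piecewise
affine, with one least-squares temporal difference (LSTD) system for each of
exponentially many greedy policies. We solve it assuming only that these LSTD
matrices have singular values at least $\sigma$ and determinants of one sign.
This holds, for some $\sigma>0$, whenever off-policy TD is stable for each
greedy policy \emph{separately}. It is also necessary if the residual is to
bound the distance to a solution for all rewards. Nothing is assumed about
mixtures of policies, whose matrices may be singular. Our variance-reduced
method converges linearly. With $n$ samples, $d$ features and action set $\Ac$,
an epoch costs one pass over the data plus
$(d|\Ac|\log n/\sigma)^{O(\log d)}$ operations; earlier bounds under this
condition are exponential in $d$. The main step shows that a random perturbation
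of the right-hand side halves the number of directions in which the equation is
locally nonlinear. The same argument inverts well-conditioned ReLU networks of
bounded depth in quasi-polynomial time. Without the sign condition the problem
is NP-hard.
\end{abstract}

\section{Introduction}

A reinforcement learning agent that has recorded $n$ transitions can use them to
estimate the value of one given policy, or to search for a good policy. With
linear function approximation, the first task is a linear system
$\Ah\theta=\widehat b$. The second, as posed by Q-learning, fitted Q-iteration
and least-squares policy iteration \citep{lagoudakis2003}, is a system
$\Ah_{\pi_\theta}\theta=\widehat b$ in which the policy $\pi_\theta$ is greedy
for the unknown $\theta$.

For evaluation, an invertible matrix is all that is needed. \citet{du2017}
proved that variance-reduced gradient methods converge linearly when $\Ah$ has
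full rank, even off-policy, where TD itself may diverge \citep{baird1995}. Their
cost per epoch is one pass over the data plus a term that depends on
conditioning. Invertibility also underlies the statistical guarantees for LSTD
\citep{amortila2026}. \citet{du2017} closed by asking for extensions to policy
optimization and to nonlinear approximators.

This paper asks whether their principle survives the first of these steps:
\emph{if the data allow each greedy policy to be evaluated, can the optimality
equation be solved?} One obstruction is immediate. If two of the matrices
$\Ah_\pi$ have determinants of opposite signs, the map folds over itself and a
solution need not exist. Deciding whether one exists is then NP-hard, even if
every $\Ah_\pi$ is well conditioned. We show that, up to quasi-polynomial
factors, well-conditioned instances present no other obstruction. When the signs
agree, a property called \emph{coherent orientation}, a variance-reduced method
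converges linearly to a solution. An epoch costs one pass over the data plus
$(d|\Ac|\log n/\sigma)^{O(\log d)}$ operations.

Three lines of work are closest to this result.
\begin{itemize}
\item Convergence proofs for linear Q-learning and fitted Q-iteration use one
Lyapunov function or norm that serves all policies at once
\citep{melo2008,lim2025,lee2026}. Smoothing and Newton methods for nonsmooth
equations typically assume that convex combinations of the Jacobians are
nonsingular \citep{clarke1976,chen1996}. Both types of hypothesis constrain
\emph{mixtures} of policies. Ours does not: it allows the uniformly random policy
to have LSTD matrix zero, and it allows exponentially many solutions.
\item Greedy-GQ \citep{maei2010} applies gradient steps to the projected Bellman
error. Its finite-time guarantees, with or without variance reduction, concern
stationary points for a smooth target policy \citep{wang2020,ma2021}. We find a
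global minimizer for the exact greedy policy.
\item Coherently oriented equations are classical in circuit theory. They have
solutions, which can be found by following a path through the affine pieces
\citep{katzenelson1965,chien1976,scholtes2012}. The path can cross $2^{d-1}$
pieces even when the system is well conditioned (Section~\ref{sec:examples}). We
know of no earlier bound for this class that is subexponential in $d$ when
$1/\sigma$ is polynomial in $d$.
\end{itemize}

Our method tracks a path that is randomized at $\lceil\log_2 d\rceil$ scales.
Randomizing a homotopy to avoid a bad set is familiar from polynomial systems
\citep{beltran2009}, and perturbing a right-hand side to shorten a path is
familiar from linear programming \citep{kelner2006}. The difficulty here is that
the map can distort volume by a factor exponential in $d$, so the solution for a
random right-hand side can be very far from a random point. The new ingredient,
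Lemma~\ref{lem:halving}, overcomes this distortion one scale at a time.

The result concerns computational complexity. Its exponents are large, and we do
not propose the method for practical use.

\section{Preliminaries}

We consider a Markov decision process with a finite ordered action set $\Ac$ and
discount factor $\gamma\in(0,1)$. Action values are approximated by
$\phi(s,a)^T\theta$ with $\theta\in\R^d$, $d\ge2$ and $\|\phi(s,a)\|\le1$. Norms
are Euclidean or spectral, and $\B(x,r)$ is a closed ball. The singular values of
a matrix are $s_1\ge s_2\ge\cdots$, continued by zeros. We count operations on
real numbers, and allow exact singular value decompositions and Gaussian
sampling.

\subsection{Empirical MSPBE for control}

Given transitions $(s_t,a_t,r_t,s_t')$, $t=1,\dots,n$, write
$\phi_t=\phi(s_t,a_t)$ and $\phi'_{t,a}=\phi(s'_t,a)$. Define
\begin{equation}\label{eq:F}
F(\theta)=\frac1n\sum_{t=1}^nF_t(\theta),\qquad
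F_t(\theta)=\phi_t\Bigl(\phi_t^T\theta-r_t-\gamma\max_{a\in\Ac}
{\phi'_{t,a}}^{\!T}\theta\Bigr).
\end{equation}
The empirical projected Bellman optimality equation is $F(\theta)=0$, and we
denote its solution set by $\Theta_\star$. With
$\Ch=\frac1n\sum_t\phi_t\phi_t^T$, the empirical mean squared projected Bellman
error (EM-MSPBE) is $\frac12\|F(\theta)\|^2_{\Ch^{-1}}$. In general it is neither
convex nor differentiable.

\subsection{Greedy policies}

Let $\pi_\theta(t)$ be the first action attaining the maximum in~\eqref{eq:F}.
For any assignment $\pi$ of actions to samples, put
\[
A_{t,\pi}=\phi_t\bigl(\phi_t-\gamma\phi'_{t,\pi(t)}\bigr)^T,\qquad
\Ah_\pi=\frac1n\sum_{t=1}^nA_{t,\pi},\qquad
\widehat b=\frac1n\sum_{t=1}^nr_t\phi_t .
\]
LSTD evaluates $\pi$ by solving $\Ah_\pi\theta=\widehat b$, and
$F(\theta)=\Ah_{\pi_\theta}\theta-\widehat b$. Let $\Pi$ be the set of policies
that equal $\pi_\theta$ on a nonempty open set of parameters. We call these the
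\emph{greedy policies}; $\pi_\theta\in\Pi$ for almost every $\theta$.

We use the standard fact that $N$ affine functions $g_i$ on $\R^\ell$ produce at
most $\sum_{j\le\ell}\binom Nj\le(N+1)^\ell$ different sets $\{i:g_i(x)>0\}$.
Applied to the comparisons between pairs of actions, it gives
$|\Pi|\le(n|\Ac|^2)^d$.

\section{Piecewise-Affine Formulation of EM-MSPBE}

Our only assumption on the data is the following.

\begin{asmp}\label{asmp}
The matrices $\Ah_\pi$, $\pi\in\Pi$, have smallest singular value at least
$\sigma>0$, and their determinants have the same sign.
\end{asmp}

With one action, this is the full-rank condition of \citet{du2017}. It implies
that the $\phi_t$ span $\R^d$, so $\Ch$ is invertible. Its meaning is given by a
quantitative form of the classical equivalence between coherent orientation and
openness \citep{scholtes2012}. Here ``piecewise affine'' means continuous with
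finitely many polyhedral pieces.

\begin{prop}\label{prop:error}
For a piecewise-affine map $G:\R^d\to\R^d$ and $\sigma>0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] The Jacobians of the full-dimensional pieces have smallest singular
value at least $\sigma$ and determinants of one sign.
\item[(b)] For all $x,y\in\R^d$ there is an $x^*$ with $G(x^*)=y$ and
$\|x^*-x\|\le\|G(x)-y\|/\sigma$.
\end{enumerate}
\end{prop}

We call such a map \emph{$\sigma$-regular}. When the $\phi_t$ span $\R^d$,
changing $y$ in $F(\theta)=y$ amounts to changing the rewards. So
Assumption~\ref{asmp} says exactly that
$\dist(\theta,\Theta_\star)\le\|F(\theta)\|/\sigma$ for every $\theta$ and every
choice of rewards.

The next proposition gives sufficient conditions that involve one policy at a
time. Its proof is a degree argument in the manner of \citet{kojima1979}. Both
propositions are proved in Appendix~\ref{app:degree}.

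\begin{prop}\label{prop:stable}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] TD is stable for every $\pi\in\Pi$: the eigenvalues of $\Ah_\pi$ have
positive real parts.
\item[(ii)] Fitted evaluation is stable for every $\pi\in\Pi$: $\Ch$ is
invertible and $I-\Ch^{-1}\Ah_\pi$ has spectral radius less than one.
\end{enumerate}
Then Assumption~\ref{asmp} holds with $\sigma=\min_{\pi\in\Pi}s_d(\Ah_\pi)>0$, and
$F$ is a bijection of $\R^d$.
\end{prop}

Proposition~\ref{prop:error} says that the residual can always be reduced by a
short move. It does not say how to find that move at a point where exponentially
many pieces meet. For this we use the way the pieces are generated.

Consider continuous maps $G:\R^d\to\R^d$ and $g:\R^d\to\R^N$. We call the $g_i$
\emph{switches} and $\{i:g_i(x)>0\}$ the \emph{pattern} of $x$. The points with a
given pattern form a \emph{region}. We require each region to be defined by
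finitely many strict or weak linear inequalities, and $G$ and $g$ to be affine on
it. Their linear parts are matrices $J(x)$ and $Z(x)$ that depend only on the
pattern. An \emph{evaluation} at $x$ returns $G(x)$, $g(x)$, $J(x)$ and $Z(x)$. We
write $Z_I$ for the rows of $Z$ indexed by $I$, and set
\[
I(x,r)=\{i:|g_i(x)|\le r\}.
\]

\begin{defn}
Let $K\ge\max\{128,d,N\}$ be an integer. A map $G$ with switches $g$ is
\emph{$K$-tame} if:
\begin{enumerate}
\item[(T1)] $G$ and each $g_i$ are $1$-Lipschitz.
\item[(T2)] If the patterns of $x$ and $x'$ agree outside $I$, then for all $v$,
\[
\|(J(x')-J(x))v\|\le K\|Z_I(x)v\|,\qquad \|Z_I(x')v\|\le K\|Z_I(x)v\|.
\]
\item[(T3)] Every $\ell$-dimensional affine subspace meets at most $K^\ell$
regions.
\end{enumerate}
\end{defn}

For $F$, the switches are the differences between the values of two actions at a
next state, and $I(\theta,r)$ lists the near-ties. For a ReLU network, they are
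the pre-activations.

\section{A Batch Tracking Method}

Algorithm~\ref{alg:track} reduces the residual of a tame regular map by a
constant factor. It moves a target $y_i$ from the current residual to a point
near zero, and maintains an approximate solution $x_i$ of $G(x)=y_i$. The
velocity of the target contains $q=\lceil\log_2d\rceil$ random vectors, which are
redrawn at geometrically spaced rates. Every random vector is drawn independently
from $\mathcal D$, the standard Gaussian distribution on $\R^d$ conditioned on
$\|\xi\|\le\sqrt{2d}$.

To update $x_i$, the algorithm finds the $O(\log d)$ directions in which the
near-ties are most sensitive. It searches a grid in those directions and takes a
Newton step in the others.

\begin{algorithm}[t]
\caption{Multiscale Tracking}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE $K$-tame map $G$, point $\xin$, constant $\sigma$.
\STATE $\rho\leftarrow\|G(\xin)\|$. If $\rho=0$, return $\xin$.
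\STATE $q\leftarrow\lceil\log_2d\rceil$, \ $k\leftarrow2q+4$, \
$L\leftarrow K^{64}$, \ $T\leftarrow L^{q+1}$, \ $h\leftarrow2\rho/T$.
\STATE Draw $\xi_0$. Set $x_0\leftarrow\xin+\rho\xi_0/K$ and
$y_0\leftarrow G(x_0)$.
\FOR{$i=0$ {\bfseries to} $T-1$}
\STATE Draw a new $\xi_j$ for each $j\in\{1,\dots,q\}$ such that $L^j$ divides
$i$.
\STATE $y_{i+1}\leftarrow y_i+\frac1T\bigl(-y_0+\rho K^{-2}\sum_{j=1}^q\xi_j\bigr)$.
\STATE Let $[S\ V]$ be an orthogonal matrix of right singular vectors of
$Z_I(x_i)$, where $I=I(x_i,3h/\sigma)$ and $S$ holds the leading $\min\{k,d\}$
vectors.
\STATE For each $u$ with all coordinates in
$\frac h{2\sqrt k}\mathbb Z\cap[-\frac{3h}\sigma,\frac{3h}\sigma]$, compute
\[
v(u)\in\arg\min_v\|G(x_i+Su)+J(x_i)Vv-y_{i+1}\|,\qquad x(u)=x_i+Su+Vv(u).
\]
\STATE Let $x_{i+1}$ be the first $x(u)$ with $\|x(u)-x_i\|\le3h/\sigma$ and
$\|G(x(u))-y_{i+1}\|\le h$. If there is none, return $\xin$.
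\ENDFOR
\STATE Return $x_T$.
\end{algorithmic}
\end{algorithm}

The proof of the next theorem occupies Appendices~\ref{app:thin}
and~\ref{app:track}.

\begin{thm}\label{thm:track}
Let $G$ be $K$-tame and $\sigma$-regular, with $\sigma\ge1/K$.
Algorithm~\ref{alg:track} uses $K^{O(\log d)}$ evaluations and operations. With
probability at least $1/2$, its output $x$ satisfies
\[
\|G(x)\|\le\tfrac14\|G(\xin)\|,\qquad \|x-\xin\|\le7\|G(\xin)\|/\sigma .
\]
\end{thm}

The reason for using several scales is as follows. Within a unit ball, the points
whose near-ties at scale $r$ span $\ell$ directions occupy a fraction
$(K^{O(1)}r)^\ell$ of the volume. The image of this set can be more likely, under
a random target, by a factor $K^{O(d)}$. For small $\ell$ the resulting bound is
useless. For $\ell=d/2$ it becomes small once $r$ is an inverse polynomial in
$K$. Near every solution in the ball, the map is then almost affine in half of
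the directions.

At the next scale only the other half can distort volume, so the loss is
$K^{O(d/2)}$, and a fresh perturbation halves the count again. After $\log_2d$
scales, the remaining directions are few enough to search.

\section{A Stochastic Variance Reduction Method}

Applied directly to $F$, Theorem~\ref{thm:track} would put $n$ in the base of the
quasi-polynomial. Variance reduction separates the two costs.

\subsection{SVRG for policy optimization}

At the start of an epoch we know the full residual at a reference point
$\tilde\theta$. We sample indices $t_1,\dots,t_m$ independently and uniformly, and
form
\begin{equation}\label{eq:surrogate}
\widetilde F(\theta)=F(\tilde\theta)+\frac1m\sum_{l=1}^m
\bigl(F_{t_l}(\theta)-F_{t_l}(\tilde\theta)\bigr).
\end{equation}
This is the control variate of SVRG \citep{johnson2013}. As in
\citet{shamir2014}, we hold the sample fixed and approximately solve the
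corrected problem. The sample is large enough for $\widetilde F$ to inherit
regularity from $F$.

\begin{algorithm}[t]
\caption{SVRG for Policy Optimization}\label{alg:svrg}
\begin{algorithmic}[1]
\REQUIRE point $\theta_0$, constant $\sigma$, sample size $m$, number of epochs
$M$.
\STATE Compute $F(\theta_0)$.
\FOR{$j=1$ {\bfseries to} $M$}
\STATE Set $\tilde\theta\leftarrow\theta_{j-1}$, sample $t_1,\dots,t_m$, and
define $\widetilde F$ by~\eqref{eq:surrogate}.
\STATE Obtain $\theta$ from Algorithm~\ref{alg:track} with map $\widetilde F/2$,
point $\tilde\theta$, constant $\sigma/4$ and $K=m|\Ac|^2$. The switches are
$\frac12(\phi'_{t_l,a'}-\phi'_{t_l,a})^T\theta$ for $l\le m$ and $a<a'$.
\STATE Compute $F(\theta)$. Let $\theta_j$ be whichever of $\theta$ and
$\tilde\theta$ has the smaller value of $\|F\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

Appendix~\ref{app:svrg} proves our main result.

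\begin{thm}[Convergence rate of SVRG for policy optimization]\label{thm:svrg}
Under Assumption~\ref{asmp}, run Algorithm~\ref{alg:svrg} with
$m=\lceil2^{17}\sigma^{-2}d\log(4n|\Ac|^2)\rceil$. Then, from any $\theta_0$,
\[
\sigma\,\E\dist(\theta_j,\Theta_\star)\le\E\|F(\theta_j)\|
\le\Bigl(\frac78\Bigr)^j\|F(\theta_0)\|.
\]
The number of operations needed for
$\E\dist(\theta_j,\Theta_\star)\le\epsilon$ is
\begin{equation}\label{eq:cost}
O\left(\left(n|\Ac|d+\Bigl(\frac{d|\Ac|\log n}{\sigma}\Bigr)^{O(\log d)}\right)
\log\Bigl(2+\frac{\|F(\theta_0)\|}{\sigma\epsilon}\Bigr)\right).
\end{equation}
\end{thm}

In particular, suppose that off-policy TD is stable for each greedy policy. By
Proposition~\ref{prop:stable}, the optimality equation has exactly one solution,
and Algorithm~\ref{alg:svrg} finds it at the cost~\eqref{eq:cost}. Stability
under switching between policies is not needed.

\section{Comparison of Different Algorithms}

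Table~\ref{tab} compares conditions and guarantees. The methods in its upper part
are much cheaper than Algorithm~\ref{alg:svrg}, but their guarantees do not yield
a solution under Assumption~\ref{asmp}. For example, suppose that for some matrix
$P$ all the maps $I-P\Ah_\pi$ are contractions in one norm. Then so are their
convex combinations, and every convex combination of the $\Ah_\pi$ is nonsingular.
This implies Assumption~\ref{asmp}, and Section~\ref{sec:examples} shows that the
converse fails.

The lower part lists methods that need only Assumption~\ref{asmp}. One can
enumerate the greedy policies, or follow a path through them. By
Proposition~\ref{prop:error}, one can also halve the residual by searching a
$d$-dimensional grid. When $n$, $|\Ac|$ and $1/\sigma$ are polynomial in $d$,
these methods have cost $2^{O(d\log d)}$, while an epoch of
Algorithm~\ref{alg:svrg} costs $2^{O(\log^2d)}$.

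\begin{table}[t]
\centering\small
\caption{Methods for $F(\theta)=0$. Costs omit factors logarithmic in the
accuracy.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
{\bf Algorithm}&{\bf Condition}&{\bf Guarantee}\\\hline
Q-learning, fitted Q-iteration&common Lyapunov function or norm&solution\\
Smoothing, nonsmooth Newton&nonsingular convex combinations&solution\\
Greedy-GQ, VR-Greedy-GQ&smooth target policy&stationary point\\\hline
Enumeration, path following&Assumption~\ref{asmp}&solution, $(n|\Ac|)^{O(d)}$\\
Grid search&Assumption~\ref{asmp}&solution, $n|\Ac|(d/\sigma)^{O(d)}$\\
Algorithm~\ref{alg:svrg}&Assumption~\ref{asmp}&solution,
$n|\Ac|d+(d|\Ac|\log n/\sigma)^{O(\log d)}$\\\hline
\end{tabular}
\end{table}

\section{Extensions}

The two corollaries below are proved in Appendix~\ref{app:rest}.

\subsection{Learning without Bellman completeness}

If the optimal action-value function is linear, the solution in
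Proposition~\ref{prop:stable} estimates it. The linear class does not have to be
closed under the Bellman operator, or to contain the value function of any other
policy.

\begin{cor}\label{cor:stat}
Suppose rewards lie in $[0,1]$ and $Q^*(s,a)=\phi(s,a)^T\theta^\circ$. Let the
pairs $(s_t,a_t)$ be chosen in any way that depends only on the past, and let
$(r_t,s'_t)$ be drawn from the decision process. With probability at least
$1-\delta$, the following holds. If the data satisfy (i) or (ii) of
Proposition~\ref{prop:stable}, then for every $\theta$,
\[
\sup_{s,a}|\phi(s,a)^T\theta-Q^*(s,a)|\le\frac1\sigma
\left(\|F(\theta)\|+\frac1{1-\gamma}\sqrt{\frac{2\log(2/\delta)}n}\right).
\]
\end{cor}

\subsection{ReLU networks}

Theorem~\ref{thm:track} allows the switches to depend on one another, so it also
applies to networks with several layers.

\begin{cor}\label{cor:relu}
Let $G:\R^d\to\R^d$ be a ReLU network with $D\ge1$ hidden layers, $N$ hidden
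units, arbitrary biases, and weights of magnitude at most $b\ge2$. Suppose $G$ is
$\sigma$-regular with $\sigma\le1$. For any $y$ and $\epsilon\le1/2$, one can find
$x$ with $\|G(x)-y\|\le\epsilon\|G(0)-y\|$ in an expected
\[
(dNb/\sigma)^{O(D\log d)}\log(1/\epsilon)
\]
operations. This applies in particular if $\|G(x)-G(x')\|\ge\sigma\|x-x'\|$ for
all $x,x'$.
\end{cor}

The individual layers need not be invertible or square. Only the map computed by
the whole network has to be regular.

\section{Examples and Hardness}\label{sec:examples}

Every map of the form
\begin{equation}\label{eq:form}
H(\theta)=\sum_{t=1}^nu_t\Bigl(\max_a\psi_{t,a}^T\theta+\beta_t\Bigr)
\end{equation}
arises from a dataset, up to scale. Take
\[
\phi_t=-cu_t,\qquad \phi'_{t,a}=(\phi_t+c\psi_{t,a})/\gamma,\qquad r_t=c\beta_t,
\qquad c=\frac{\gamma}{2\max_{t,a}\{\|u_t\|,\|\psi_{t,a}\|\}}.
\]
All features then have norm at most one, and $F=c^2H/n$. We describe each example
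by its map $H$.

\paragraph{Stable policies with a singular mixture.}
Let $f(a,b)=\max\{a,b,a+b\}-\max\{a,b\}=\max\{0,\min\{a,b\}\}$ and
\[
H(\theta)=\bigl(\theta_1-2f(\theta_2,\theta_3),\ \theta_2-2f(\theta_1,-\theta_3),\
\theta_3\bigr).
\]
One of the nonlinear terms vanishes on each side of the plane $\theta_3=0$. Hence
every Jacobian has all its eigenvalues equal to one, and TD is stable for every
greedy policy. Two of the Jacobians are $I-2e_1e_2^T$ and $I-2e_2e_1^T$, and their
average annihilates $(1,1,0)$.

\paragraph{Many solutions.}
Let
$H(\theta)=(|\theta_1|-|\theta_2|,\ |\theta_1+\theta_2|-|\theta_1-\theta_2|-1)$.
All eight Jacobians have determinant $2$, so Assumption~\ref{asmp} holds. The map
is even. The uniformly random policy therefore has LSTD matrix zero, and the
softmax smoothing of $H$ has zero Jacobian at the origin at every temperature.
Solutions come in pairs $\pm\theta$, so $d/2$ independent copies have at least
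$2^{d/2}$ solutions.

\paragraph{A long straight path.}
Let $H_1(\theta)=\theta_1$ and $H_{i+1}(\theta)=\theta_{i+1}-|\theta_i|+2^{-i}$.
Every Jacobian has determinant one and an inverse of norm at most $d$. As $s$
runs over $[-1,1]$, the solution of $H(\theta)=se_1$ obeys the tent recursion
$\theta_{i+1}=|\theta_i|-2^{-i}$. It visits all $2^{d-1}$ pieces.

\medskip
Finally, the sign condition cannot be dropped. The proof is in
Appendix~\ref{app:rest}.

\begin{prop}\label{prop:hard}
Fix a rational $\gamma\in(0,1)$ and let $|\Ac|=2$. It is NP-hard to distinguish
datasets with $\Theta_\star\ne\emptyset$ from datasets with
$\inf_\theta\|F(\theta)\|\ge\Omega(1/n)$, even when $s_d(\Ah_\pi)\ge\Omega(1/n^2)$
for every deterministic policy $\pi$.
\end{prop}

\section{Conclusions}

On a fixed dataset, the projected Bellman optimality equation can be solved in
quasi-polynomial time whenever the LSTD systems of the greedy policies are well
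conditioned and coherently oriented. This is exactly the class in which the
residual controls the error for all rewards. With variance reduction, the size of
the dataset enters as it does for policy evaluation, through one pass per epoch.

We have not shown that the factor $\log d$ in the exponent is necessary, and a
polynomial bound under Assumption~\ref{asmp} remains open. It is also open
whether the dependence on depth in Corollary~\ref{cor:relu} can be removed.

\appendix

\section{Degree analysis of regular maps}\label{app:degree}

We use three standard facts about the Brouwer degree of a proper continuous map
of $\R^d$. It is invariant under proper homotopies. A map of nonzero degree is
onto. For a piecewise-affine map with nonsingular pieces, the degree is the sum
of the signs of the Jacobian determinants over the preimages of any
\emph{generic} point, meaning a point outside the images of the boundaries of the
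pieces.

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Assume (a), and fix $z$. The directional derivative $H(v)=G'(z;v)$ is continuous,
positively homogeneous and piecewise linear. Its matrices are those of the
full-dimensional pieces whose closures contain $z$, and $G(z+sv)=G(z)+sH(v)$ for
small $s>0$. Thus $\|H(v)\|\ge\sigma\|v\|$, so $H$ is proper. Its image contains
an open set, and hence a generic point. All preimages of that point count with
the same sign, so $H$ has nonzero degree and is onto.

For $0<\sigma'<\sigma$, let $z$ minimize the coercive function
$\|G(z)-y\|+\sigma'\|z-x\|$. Suppose $G(z)\ne y$, and choose $v$ with
$H(v)=y-G(z)$. Then $\|v\|\le\|y-G(z)\|/\sigma$. For small $s>0$, moving to $z+sv$
lowers the function by at least $s(1-\sigma'/\sigma)\|y-G(z)\|>0$, a
contradiction. Hence $G(z)=y$, and comparison with the point $x$ gives
$\sigma'\|z-x\|\le\|G(x)-y\|$. Letting $\sigma'\uparrow\sigma$ proves (b), since
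$G^{-1}(y)$ is closed.

Now assume (b). Refine the pieces into the cells of a hyperplane arrangement. If
$x$ is interior to a cell with Jacobian $A$ and $y$ is close to $G(x)$, then $x^*$
lies in the same cell. So every $e$ can be written as $Av$ with
$\|v\|\le\|e\|/\sigma$, which means $s_d(A)\ge\sigma$.

The Jacobians of two cells that share a facet agree along that facet. If their
determinants had opposite signs, a neighborhood of a relative interior point of
the facet would be mapped to one side of the hyperplane containing the image of
the facet. This contradicts (b). Any two cells are joined by a chain of cells
that share facets, which proves (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $P=I$ in case (i) and $P=\Ch$ in case (ii). The eigenvalues of
$P^{-1}\Ah_\pi$ have positive real parts. Hence $(1-s)\Ah_\pi+sP$ is nonsingular
for all $s\in[0,1]$, and $\det\Ah_\pi>0$. This gives Assumption~\ref{asmp}.

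By continuity, every $\theta$ satisfies $F(\theta)-F(0)=\Ah_\pi\theta$ for some
$\pi\in\Pi$. So the positively homogeneous maps
$(1-s)(F(\theta)-F(0))+sP\theta$ vanish only at the origin, and they form a proper
homotopy. Thus $F$ has degree one, and each generic point has exactly one
preimage. By Proposition~\ref{prop:error}(b), $F$ is open and onto. If two points
had the same image, an open set of points would have two preimages, which is
impossible.
\end{proof}

\section{Halving the nonlinear directions}\label{app:thin}

In this appendix and the next, $G$ satisfies the hypotheses of
Theorem~\ref{thm:track} and $L=K^{64}$. For almost every $x$, the matrix $J(x)$ is
the Jacobian of $G$, and its singular values lie in $[\sigma,1]$. In particular
$\sigma\le1$. By (T1), the pattern of every point of $\B(x,r)$ agrees with that of
$x$ outside $I(x,r)$. By Markov's inequality, the density of $\mathcal D$ is at
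most twice the standard Gaussian density.

\begin{defn}
The ball $\B(x,r)$ is \emph{$(k,\alpha)$-thin} if there is a matrix $V$ with at
least $d-k$ orthonormal columns such that
\[
\|Z_{I(x,r)}(x')V\|\le\alpha\qquad\text{for all }x'\in\B(x,r).
\]
\end{defn}

Every ball is $(d,0)$-thin, with $V$ empty. If $\|x'-x\|+r'\le r$, then
$I(x',r')\subseteq I(x,r)$. So a ball contained in a $(k,\alpha)$-thin ball is
$(k,\alpha)$-thin, with the same $V$.

\subsection{Near-linearity}

\begin{lem}\label{lem:linear}
Let $r>0$, let $V$ have orthonormal columns, and suppose
$\|Z_{I(x,r)}(x)V\|\le K^{-6}$. Put $A=J(x)V$. Then:
\begin{enumerate}
\item[(a)] $\|J(x')V-A\|\le K^{-5}$ for all $x'\in\B(x,r)$;
\item[(b)] $\|G(x'+Vv)-G(x')-Av\|\le K^{-5}\|v\|$ whenever
$x',x'+Vv\in\B(x,r)$;
\item[(c)] $\|Av\|\ge\frac23\sigma\|v\|$ for all $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from (T2). For (b), split the segment into finitely many pieces
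on which the pattern is constant, and apply (a) on each. For (c), apply (a) at a
point of the ball where $s_d(J(x'))\ge\sigma$, and use $K^{-5}\le\sigma/3$.
\end{proof}

\subsection{The halving lemma}

\begin{lem}\label{lem:halving}
Let $k\ge1$, and suppose $\B(\bar x,2R)$ is $(2k,\alpha)$-thin with
$\alpha\le K^{-6}$. Let $y=\bar y+\tau\xi$, where $\bar y$ is fixed,
$\tau\ge R/K^4$ and $\xi\sim\mathcal D$. With probability at least $1-L^{-k/2}$,
the ball $\B(x,3R/L)$ is $(k,\alpha+K^{-7})$-thin for every $x\in\B(\bar x,R)$
such that $G(x)=y$.
\end{lem}

\begin{proof}
Let $V$ witness the hypothesis, and complete it to an orthogonal matrix $[S\ V]$.
Then $S$ has $p\le2k$ columns. If $p\le k$, the conclusion holds by inclusion of
balls, so assume $p>k$. Put $r=3R/L\le R$ and
\[
E=\bigl\{x\in\B(\bar x,R):s_{k+1}\bigl(Z_{I(x,r)}(x)S\bigr)>K^{-8}\bigr\}.
\]

\emph{Step 1: points outside $E$ satisfy the conclusion.}
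Let $x\in\B(\bar x,R)\setminus E$ and $I=I(x,r)$. There is a $p\times(p-k)$ matrix
$V'$ with orthonormal columns such that $\|Z_I(x)SV'\|\le K^{-8}$. For
$x'\in\B(x,r)$, property (T2) gives $\|Z_I(x')SV'\|\le K^{-7}$. Since
$\B(x,r)\subseteq\B(\bar x,2R)$, we also have $\|Z_I(x')V\|\le\alpha$. The matrix
$[V\ \,SV']$ has $d-k$ orthonormal columns, so $\B(x,r)$ is
$(k,\alpha+K^{-7})$-thin. It remains to bound $\Pr[y\in G(E)]$.

\emph{Step 2: every slice of $E$ is small.}
For $v\in\R^{d-p}$, let $E_v=\{u:\bar x+Su+Vv\in E\}\subseteq[-R,R]^p$. We claim
that
\begin{equation}\label{eq:slice}
\vol_p(E_v)\le(2R)^p\bigl(3K^{12}/L\bigr)^k .
\end{equation}
Let $x\in E$. By the Cauchy--Binet formula, the squares of the $k\times k$ minors
of $Z_{I(x,r)}(x)S$ sum to at least $s_1^2\cdots s_k^2>K^{-16k}$. There are at most
$\binom Nk\binom pk\le K^{2k}$ pairs $(I',C)$ of a row set and a column set of
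size $k$. So for one such pair, the minor has absolute value at least $K^{-9k}$,
and $|g_i(x)|\le r$ for all $i\in I'$.

Fix $(I',C)$, and fix the coordinates of $u$ outside $C$. The other coordinates
parametrize a $k$-dimensional affine subspace, which meets at most $K^k$ regions
by (T3). On each region, $u_C\mapsto g_{I'}$ is affine, and its determinant is the
minor in question. If this minor has absolute value at least $K^{-9k}$, the
conditions $|g_i|\le r$, $i\in I'$, leave a set of $k$-dimensional volume at most
$(2r)^kK^{9k}$. Summing over regions and pairs, and integrating over the
coordinates outside $C$, gives
\[
\vol_p(E_v)\le K^{2k}\cdot K^k\cdot(2r)^kK^{9k}\cdot(2R)^{p-k},
\]
which is~\eqref{eq:slice}.

\emph{Step 3: the directions in $V$ cost only a constant factor.}
Apply Lemma~\ref{lem:linear} on $\B(\bar x,2R)$, with $A=J(\bar x)V$. Put
$\Delta=\det(A^TA)^{1/2}$, and $\Delta=1$ if $V$ is empty. Parts (a) and (c) give
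$\|J(x)Vv\|\le(1+2K^{-4})\|Av\|$ on the ball. For almost every $x$, the columns of
$J(x)S$ have norm at most one. By the Hadamard--Fischer inequality,
\begin{equation}\label{eq:det}
|\det J(x)|\le\det\bigl((J(x)V)^TJ(x)V\bigr)^{1/2}\le(1+2K^{-4})^d\Delta\le2\Delta .
\end{equation}

Let $\mathcal U$ be an $RK^{-5}$-net of the ball of radius $R$ in $\R^p$, with
$|\mathcal U|\le(3K^5)^p$. For $u_0\in\mathcal U$, put
$z(u_0,v)=G(\bar x+Su_0)+Av-\bar y$. Let $x=\bar x+Su+Vv\in\B(\bar x,R)$, and let
$u_0$ be a net point nearest to $u$. By (T1) and Lemma~\ref{lem:linear}(b),
\[
G(x)-\bar y=z(u_0,v)+e,\qquad\|e\|\le2RK^{-5}\le2\tau/K .
\]
We have $\|z+e\|^2\ge(1-\frac1d)\|z\|^2-d\|e\|^2$ and
$\exp(d\|e\|^2/2\tau^2)\le\exp(2/K)\le2$. So the density $f$ of $y$ satisfies
\begin{equation}\label{eq:dens}
f(G(x))\le4(2\pi\tau^2)^{-d/2}\sum_{u_0\in\mathcal U}
\exp\Bigl(-\frac{(1-1/d)\|z(u_0,v)\|^2}{2\tau^2}\Bigr).
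\end{equation}
The right side does not depend on $u$. As $v$ varies, $z(u_0,v)$ runs over an
affine subspace of dimension $d-p$, with volume element $\Delta\,dv$. Since
$(1-1/d)^{-d/2}\le2$,
\begin{equation}\label{eq:gauss}
\int\exp\Bigl(-\frac{(1-1/d)\|z(u_0,v)\|^2}{2\tau^2}\Bigr)\Delta\,dv
\le2(2\pi\tau^2)^{(d-p)/2}.
\end{equation}

\emph{Step 4: conclusion.}
The map $G$ sends the boundaries of the regions to a null set. Changing variables
on each full-dimensional region gives
\[
\Pr[y\in G(E)]\le\int_Ef(G(x))\,|\det J(x)|\,dx .
\]
Insert~\eqref{eq:det} and~\eqref{eq:dens}. Integrate over $u$
using~\eqref{eq:slice}, and then over $v$ using~\eqref{eq:gauss}. The result is
\[
\Pr[y\in G(E)]\le16\,(3K^5)^p\Bigl(\frac{2R}{\sqrt{2\pi}\,\tau}\Bigr)^p
\Bigl(\frac{3K^{12}}L\Bigr)^k
\le16\,(3K^9)^{2k}\Bigl(\frac{3K^{12}}L\Bigr)^k
\le\Bigl(\frac{K^{32}}L\Bigr)^k=L^{-k/2}.\qedhere
\]
\end{proof}

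\section{Analysis of multiscale tracking}\label{app:track}

Assume $\rho>0$, and let $q,k,T,h$ be as in Algorithm~\ref{alg:track}. For
$0\le j\le q$, put
\[
R_j=7L^jh/\sigma,\qquad\alpha_j=(q-j)K^{-7}.
\]
Since $q\le d\le K$, we have $\alpha_j\le K^{-6}$. We regard all random vectors as
drawn in advance, so that every target $y_i$ is defined even if the algorithm
stops early.

Because $K\ge128$, both $\|\xi_0\|/K$ and $K^{-2}\sum_{j=1}^q\|\xi_j\|$ are at most
$\sqrt{2/K}\le1/8$. Hence $\|y_0\|\le9\rho/8$, and
\begin{equation}\label{eq:path}
\|x_0-\xin\|\le\rho/8,\qquad\|y_{i+1}-y_i\|\le h,\qquad\|y_T\|\le\rho/8 .
\end{equation}
By construction, all iterates that are defined satisfy
\begin{equation}\label{eq:inv}
\|G(x_i)-y_i\|\le h,\qquad\|x_{i+1}-x_i\|\le3h/\sigma .
\end{equation}

\begin{lem}\label{lem:start}
With probability at least $3/4$, the ball $\B(x_0,3R_q)$ is $(0,K^{-7})$-thin.
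\end{lem}

\begin{proof}
Put $r=3R_q\le42K\rho/L$. By (T2), it suffices that
$\|Z_{I(x_0,r)}(x_0)\|\le K^{-8}$. Otherwise there are a switch $i$ and a
coordinate $l$ with $|g_i(x_0)|\le r$ and $|Z_{il}(x_0)|\ge K^{-9}$. A line
parallel to $e_l$ meets at most $K$ regions, so the points on it with these two
properties have total length at most $2rK^{10}$. The law of $x_0$ is at most twice
a Gaussian law with standard deviation $\rho/K$ in each coordinate. Summing over
at most $K^2$ pairs $(i,l)$ bounds the probability by
\[
2K^2\cdot2rK^{10}\cdot\frac K{\sqrt{2\pi}\,\rho}\le\frac{84K^{14}}L\le\frac14.
\qedhere
\]
\end{proof}

\begin{lem}\label{lem:step}
If $x_i$ is defined and $\B(x_i,2R_0)$ is $(k,K^{-6})$-thin, then $x_{i+1}$ is
defined.
\end{lem}

\begin{proof}
Let $I=I(x_i,3h/\sigma)$. Thinness gives $s_{k+1}(Z_I(x_i))\le K^{-6}$. So the
matrix $V$ computed by the algorithm satisfies the hypothesis of
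Lemma~\ref{lem:linear} on $\B(x_i,3h/\sigma)$. Put $A=J(x_i)V$.

By~\eqref{eq:path}, \eqref{eq:inv} and Proposition~\ref{prop:error}, there is an
$x^*=x_i+Su^*+Vv^*$ with $G(x^*)=y_{i+1}$ and $\|x^*-x_i\|\le2h/\sigma$. The grid
contains a point $u$ with $\|u-u^*\|\le h/4$. By (T1) and
Lemma~\ref{lem:linear}(b),
\[
\|G(x_i+Su)+Av^*-y_{i+1}\|\le h/4+2K^{-5}h/\sigma\le h/3 .
\]
So the least-squares solution $v(u)$ has residual at most $h/3$. By Pythagoras'
theorem, also $\|A(v(u)-v^*)\|\le h/3$. Lemma~\ref{lem:linear}(c) then gives
$\|v(u)-v^*\|\le h/(2\sigma)$, and therefore
\[
\|x(u)-x_i\|\le2h/\sigma+h/4+h/(2\sigma)\le3h/\sigma .
\]
Applying Lemma~\ref{lem:linear}(b) again gives
$\|G(x(u))-y_{i+1}\|\le h/3+3K^{-5}h/\sigma\le h$. Thus $x(u)$ passes both tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $P(i,j)$ be the statement that $x_i$ is defined and $\B(x_i,2R_j)$ is
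$(2^jk,\alpha_j)$-thin. Since $2^qk\ge d$, the statement $P(i,q)$ holds whenever
$x_i$ is defined.

\emph{Bad events.}
For $L^q\le i<T$ and $1\le j\le q$, let
\[
a=a(i,j)=\bigl(\lfloor i/L^j\rfloor-1\bigr)L^j,
\]
so that $a\ge0$ and $L^j\le i-a<2L^j$. Call $(i,j)$ \emph{bad} if $P(a,j)$ holds
and there is an $x\in\B(x_a,R_j)$ with $G(x)=y_i$ for which $\B(x,3R_{j-1})$ is not
$(2^{j-1}k,\alpha_{j-1})$-thin.

Let $\xi$ be the vector $\xi_j$ drawn in iteration $a$, and condition on all the
other random vectors. The point $x_a$ and the statement $P(a,j)$ depend only on
$x_0,y_1,\dots,y_a$, so they are now fixed. The vector $\xi$ is used in exactly
$L^j$ iterations, all before iteration $i$. Hence $y_i=\bar y+\tau\xi$, where
$\bar y$ is fixed and
\[
\tau=\frac{L^j\rho}{K^2T},\qquad\frac{R_j}\tau=\frac{14K^2}\sigma\le K^4 .
\]
Lemma~\ref{lem:halving}, with $2^{j-1}k$ in place of $k$, shows that $(i,j)$ is bad
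with probability at most $L^{-k/2}=L^{-q-2}$. There are at most $qT=qL^{q+1}$
pairs, so some pair is bad with probability at most $q/L\le1/4$. Thus, with
probability at least $1/2$, no pair is bad and the conclusion of
Lemma~\ref{lem:start} holds. Assume both.

\emph{Induction.}
We show by induction on $i<T$ that $P(i,j)$ holds for all $j$. By
Lemma~\ref{lem:step}, $P(i,0)$ implies that $x_{i+1}$ is defined. So in the
inductive step we may assume that $x_i$ is defined, and $P(i,q)$ is automatic.

If $i<L^q$, then $\|x_i-x_0\|\le R_q$ by~\eqref{eq:inv}. Hence
$\B(x_i,2R_j)\subseteq\B(x_0,3R_q)$, which gives $P(i,j)$ for every $j<q$.

Now let $i\ge L^q$ and $1\le j\le q$, and put $a=a(i,j)<i$. By
Proposition~\ref{prop:error}, there is an $x^*$ with $G(x^*)=y_i$ and
$\|x^*-x_i\|\le h/\sigma$. By~\eqref{eq:inv},
\[
\|x^*-x_a\|\le h/\sigma+2L^j\cdot3h/\sigma\le R_j .
\]
The statement $P(a,j)$ holds by induction, and $(i,j)$ is not bad. So
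$\B(x^*,3R_{j-1})$ is $(2^{j-1}k,\alpha_{j-1})$-thin. This ball contains
$\B(x_i,2R_{j-1})$, which proves $P(i,j-1)$ and completes the induction.

\emph{Output and cost.}
The algorithm therefore reaches $x_T$. By~\eqref{eq:path} and~\eqref{eq:inv},
\[
\|G(x_T)\|\le\rho/8+h\le\rho/4,\qquad
\|x_T-\xin\|\le\rho/8+3Th/\sigma\le7\rho/\sigma .
\]
There are at most $T=K^{64(q+1)}$ iterations. Each examines at most
$(1+12\sqrt k/\sigma)^k\le K^{3k}$ grid points, at a cost polynomial in $K$ per
point. The total is $K^{O(\log d)}$. This bound on the cost does not use
regularity.
\end{proof}

\section{Analysis of SVRG}\label{app:svrg}

We use the following inequality of \citet[Theorem~3.5]{pinelis1994}. If
$X_1,\dots,X_m$ are martingale differences in a Euclidean space and
$\|X_l\|\le c$, then
\begin{equation}\label{eq:pinelis}
\Pr\Bigl[\Bigl\|\frac1m\sum_{l=1}^mX_l\Bigr\|\ge\eta\Bigr]
\le2\exp\Bigl(-\frac{m\eta^2}{2c^2}\Bigr).
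\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
Consider one epoch. Put $\widetilde A_\pi=\frac1m\sum_lA_{t_l,\pi}$ and
$G=\widetilde F/2$.

\emph{Tameness.}
There are $N=m\binom{|\Ac|}2$ switches, all linear and $1$-Lipschitz. An action is
the first maximizer exactly when it strictly beats all earlier actions and no
later action strictly beats it. So the pattern determines $\pi_\theta$ on the
sample, and we take $J(\theta)=\widetilde A_{\pi_\theta}/2$. Since
$\|A_{t,\pi}\|_F\le2$, property (T1) holds and $\sigma\le2$.

If the action chosen at a sample differs between $\theta$ and $\theta'$, then the
switch comparing the two chosen actions belongs to exactly one of the two
patterns. Hence, when the patterns agree outside $I$, each sample contributes at
most $\|Z_Iv\|/m$ to $\|(J(\theta')-J(\theta))v\|$. Since $Z$ is constant, (T2)
follows. Property (T3) holds because $N+1\le K=m|\Ac|^2$. The choice of $m$ also
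gives $K\ge\max\{128,d,4/\sigma\}$.

\emph{Regularity.}
Apply~\eqref{eq:pinelis} in the Frobenius norm, with $c=4$ and $\eta=\sigma/60$,
and take a union bound over $|\Pi|\le(n|\Ac|^2)^d$ policies. Since
$32\cdot60^2\le2^{17}$, with probability at least $1/2$ we have
\[
\|\widetilde A_\pi-\Ah_\pi\|\le\sigma/60\qquad\text{for all }\pi\in\Pi .
\]
On this event, every matrix on the segment from $\Ah_\pi$ to $\widetilde A_\pi$
has smallest singular value at least $\sigma/2$. So the determinant keeps its
sign, and $G$ is $(\sigma/4)$-regular. Moreover, the piecewise-affine map
$\widetilde F-F$ is $(\sigma/60)$-Lipschitz and vanishes at $\tilde\theta$.

\emph{Contraction.}
Given this event, Theorem~\ref{thm:track} shows that with probability at least
$1/2$,
\[
\|\widetilde F(\theta)\|\le\tfrac14\|F(\tilde\theta)\|,\qquad
\|\theta-\tilde\theta\|\le14\|F(\tilde\theta)\|/\sigma .
\]
In that case
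\[
\|F(\theta)\|\le\Bigl(\frac14+\frac{14}{60}\Bigr)\|F(\tilde\theta)\|
\le\frac12\|F(\tilde\theta)\| .
\]
So each epoch halves the residual with conditional probability at least $1/4$, and
it never increases the residual. This gives the factor $7/8$. The bound on the
distance follows from Proposition~\ref{prop:error}.

An epoch evaluates $F$ once, in $O(n|\Ac|d)$ operations, and runs
Algorithm~\ref{alg:track}, in $(m|\Ac|^2)^{O(\log d)}$ operations. This
gives~\eqref{eq:cost}.
\end{proof}

\section{Proofs of the extensions and of hardness}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
By the Bellman optimality equation, the vectors $F_t(\theta^\circ)$ are martingale
differences of norm at most $1/(1-\gamma)$. By~\eqref{eq:pinelis}, with
probability at least $1-\delta$,
\[
\|F(\theta^\circ)\|\le(1-\gamma)^{-1}\sqrt{2\log(2/\delta)/n}.
\]
Under (i) or (ii), $F$ is a $\sigma$-regular bijection, so
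$\sigma\|\theta-\theta^\circ\|\le\|F(\theta)-F(\theta^\circ)\|$. The claim follows
because $\|\phi(s,a)\|\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
As in the abs-normal form of \citet{griewank2013}, write the pre-activations and
the output as
\[
g=Z_0x+c_0+Wg_+,\qquad G=Mx+c_1+Ug_+,
\]
where $g_+$ is the positive part and $W$ is strictly lower triangular by layers.
Let $\Sigma$ be the diagonal $0$--$1$ matrix of a pattern. Then $(\Sigma W)^D=0$,
$Z=Z_0+W\Sigma Z$ and $J=M+U\Sigma Z$. For two patterns, subtraction gives
\[
Z'-Z=W(I-\Sigma'W)^{-1}(\Sigma'-\Sigma)Z,\qquad
J'-J=U(I-\Sigma'W)^{-1}(\Sigma'-\Sigma)Z .
\]
Expanding the inverses as finite series shows that some $K_0=(dNb)^{O(D)}$ bounds
$\|Z\|$, $\|J\|$, $\|U(I-\Sigma W)^{-1}\|$ and $1+\|W(I-\Sigma W)^{-1}\|$ for all
patterns. The matrix $(\Sigma'-\Sigma)Z$ involves only the rows where the patterns
differ. So the map $(G-y)/K_0$, with switches $g/K_0$, satisfies (T1) and (T2)
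whenever $K\ge K_0$.

Each layer splits each existing region of an $\ell$-dimensional affine subspace
into at most $(N+1)^\ell$ parts. So (T3) holds whenever $K\ge(N+1)^D$. Apply
Theorem~\ref{thm:track} with regularity constant $\sigma/K_0$ and
\[
K=\max\{128,\ d,\ (N+1)^D,\ \lceil K_0/\sigma\rceil\}.
\]
Repeat it, always keeping the best point so far. The expected number of
repetitions is $O(\log(1/\epsilon))$.

Finally, suppose $\|G(x)-G(x')\|\ge\sigma\|x-x'\|$ for all $x,x'$. Then the
Jacobians have singular values at least $\sigma$. Opposite determinant signs across
a facet would map its two sides onto overlapping sets, contrary to injectivity. So
$G$ is $\sigma$-regular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Given $w$ quadruples $Q$ of indices in $\{1,\dots,p\}$, with repetitions allowed,
it is NP-complete to decide whether some $x\in\{\pm1\}^p$ has $\sum_{i\in Q}x_i=0$
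for every $Q$. Indeed, the relation ``exactly two of four'' is not $0$-valid,
$1$-valid, Horn, dual Horn, affine or bijunctive, so this follows from the
dichotomy theorem of \citet{schaefer1978}. For $\theta=(x,z)\in\R^p\times\R$, let
\[
H(\theta)=\Bigl(|x_1|-1,\ \dots,\ |x_p|-1,\ \
|z|+\sum_Q\Bigl|\sum_{i\in Q}x_i\Bigr|\Bigr).
\]
This has the form~\eqref{eq:form}, with two actions, $n=p+1+w$ and
$\|\psi_{t,a}\|\le4$. The construction there, with $c=\gamma/8$, gives a rational
dataset with $F=c^2H/n$.

A satisfying assignment, with $z=0$, is a zero of $H$. Conversely, suppose
$\|H(\theta)\|<1/3$. Then $|x_i-\operatorname{sign}x_i|<1/3$ for all $i$, and
$|\sum_{i\in Q}\operatorname{sign}x_i|<5/3$ for all $Q$. These sums are even
integers, so they vanish. Hence an unsatisfiable instance has
$\|F(\theta)\|\ge c^2/(3n)$ for all $\theta$.

For any deterministic policy, $n\Ah_\pi/c^2$ is a diagonal matrix of signs, plus a
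vector of norm at most $4w$ in the first $p$ entries of the last row. Its inverse
has norm at most $1+4w$. Therefore $s_d(\Ah_\pi)\ge c^2/(n(1+4w))$.
\end{proof}

\end{document}
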